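# Multiple Optima of the Time-Discretized Eco-Driving Problem on Generic Periodic Roads

Claude

*Autonomous unpublished manuscript*

**Abstract—**Eco-driving problems are often discretized in time and passed to a local solver. Padilla, Weiland and Donkers argued that their forward Euler formulation has a single stationary point under a mild condition on the road curvature. We prove that failure of this property is the rule on periodic roads. Fix any vehicle of their model with Ohmic losses, positive speed limits, and any road whose slope is a nonconstant trigonometric polynomial. For every step size outside a discrete set, some trip has two local minima separated by an energy barrier, and there are stationary points whose excess energy grows linearly with the trip length. For every step size, the first conclusion holds on an open and dense set of periodic roads. The proof combines Smith's fixed point theory with Ax's transcendence theorem, and gives no bound on the length of the trip. We also give a discretization in position that has exactly one stationary point, for every mesh and every trip length, provided that the road satisfies explicit grade and curvature bounds and the boundary speeds are at most $4/3$ of the lower speed limit.

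**Index Terms—**Eco-driving, optimal control, global optimization, discretization.

## I. INTRODUCTION

The energy that a vehicle needs for a given route and arrival time depends on its speed profile. Finding the best profile is known as eco-driving. The methods that are fast enough for on-board use return stationary points, so it matters whether a stationary point is necessarily the global optimum.

The available methods are surveyed in [2], and Pontryagin's principle is applied in [3]. Global guarantees have mostly come from convex relaxations [4]–[6], which must then be shown to be exact. A different route is taken in [1]. There, the problem is reformulated and discretized by the forward Euler method, and Theorem 1 of [1] asserts a unique global minimum under a condition that holds whenever the road curvature is small. Its proof asserts that there is only one Karush–Kuhn–Tucker (KKT) point. However, that proof only shows that the costate recursion is invertible, which does not make the boundary value problem uniquely solvable.

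Large integration errors are known to create artificial minima [8]. Conversely, on a fixed horizon and under a coercivity condition, fine grids reproduce a given local solution [7]. One might therefore expect the conclusion of [1] to hold for smooth, gentle roads and small steps.

This paper shows that it does not, and makes three contributions. First, an arbitrarily weak sinusoidal undulation is shown to produce two global minima, which disproves [1, Theorem 1] as stated. Second, as the main result, we prove that every road with a nonconstant trigonometric polynomial slope has a trip with several local minima, for all step sizes outside a discrete set. Third, for gentle roads and restricted boundary speeds, we prove uniqueness for the continuous problem and for a discretization in position, on trips of any length. Where both results apply, the additional minima are therefore caused by the time grid.

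The mechanism is the pinning known from Frenkel–Kontorova chains [9]. The argument is inspired by rigidity results for systems without conjugate points [10], in which periodic minimizers pass through every point [11]. Here the cost couples three consecutive positions and the states are constrained, so we obtain the corresponding statement by topology. Smith theory has been used to compare periodic orbits with their iterates in, e.g., [12].

## II. PROBLEM FORMULATION

The eco-driving problem of [1] is

$$
\min \int_0^T \big(\beta_0v^2+\beta_1vu+\beta_2u^2\big)\,dt,\qquad \dot s=v,\quad m\dot v=u-\sigma_dv^2-m\phi(s), \tag{1}
$$

subject to $\underline v\le v\le\bar v$ and prescribed end states $(s_o,v_o)$ and $(s_f,v_f)$. The road enters through

$$\phi=g\big(\eta+c_r\sqrt{1-\eta^2}\big),$$

where the *slope* $\eta(s)\in(-1,1)$ is the sine of the grade angle. Throughout, we assume

$$m,g,\sigma_d,\beta_2>0,\qquad \beta_0,\beta_1\ge0,\qquad 0\le c_r<1,\qquad 0<\underline v<\bar v .$$

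Put $a=\dot v$, $\sigma=\sigma_d/m$, $b_0=\beta_0/(\beta_2m^2)$ and $b_1=\beta_1\sigma_d/(\beta_2m^2)$. As observed in [1], the integrals of $av$, $av^2$ and $v\phi(s)$ are fixed by the boundary data. Removing them and dividing by $\beta_2m^2$ leaves the integrand

$$
\ell(s,v,a)=\phi(s)^2+2\phi(s)(a+\sigma v^2)+a^2+U(v),\qquad U(v)=b_0v^2+b_1v^3+\sigma^2v^4. \tag{2}
$$

Up to a positive factor, problem (16) of [1] with step size $\tau$ is

$$
\min J=\sum_{k=0}^{N-1}\ell(s_k,v_k,a_k),\qquad s_{k+1}=s_k+\tau v_k,\quad v_{k+1}=v_k+\tau a_k,\quad \underline v\le v_k\le\bar v, \tag{3}
$$

with $(s_0,v_0)$ and $(s_N,v_N)$ prescribed.

A *trip* is a feasible choice of $N\ge2$ and of these boundary data. Its feasible set is a compact polytope in the variables $s_2,\dots,s_{N-1}$. We call a trip *split* if some sublevel set $\{J\le c\}$ of this polytope is disconnected. Minimizing $J$ over the two parts of such a set gives two local minima, and $J$ exceeds $c$ somewhere on every feasible path between them.

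## III. NONUNIQUENESS ON A NEARLY FLAT ROAD

We start with a simple case, in which the vehicle covers about one wavelength of the road per step. Fix $\tau>0$ and $V\in(\underline v,\bar v)$, and let

$$\omega=\frac{2\pi}{\tau V},\quad \phi_0=gc_r,\quad u_0=\phi_0+\sigma V^2,\quad W(v)=U(v)+2\sigma\phi_0v^2,\quad \Gamma=\tfrac12W''(V).$$

**Proposition 1.** *Let $\Lambda>\pi^2$ and $\varepsilon=\Lambda\Gamma/(u_0\omega^2\tau^2N^2)$. For every sufficiently large $N$ there is a phase $\theta$ such that, on the road $\phi(s)=\phi_0+\varepsilon\cos(\omega s+\theta)$, the trip from $(0,V)$ to $(N\tau V,V)$ in $N$ steps has at least two global minimizers.*

*Proof.* Put $\psi_k=\omega(s_k-k\tau V)+\theta$ and $e_k=v_k-V$. Then $\phi(s_k)=\phi_0+\varepsilon\cos\psi_k$ and $\psi_{k+1}-\psi_k=\omega\tau e_k$.

Suppose that, for infinitely many $N$, the minimizer is unique for every $\theta$. It is then continuous and $2\pi$-periodic in $\theta$. Hence $\psi_{\lfloor N/2\rfloor}\in2\pi\mathbb Z$ for some $\theta=\theta_N\in[0,2\pi]$. Consider the minimizers for these phases.

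Since $\sum e_k=\sum a_k=0$, we have, up to an additive constant,

$$
J=\sum_k\big[a_k^2+W(v_k)-W(V)-W'(V)e_k+2\varepsilon u_0\cos\psi_k\big]+O\Big(\varepsilon\sum_k|e_k|+N\varepsilon^2\Big).
$$

The function $W$ is strongly convex on $[\underline v,\bar v]$, so comparison with constant speed gives $\sum e_k^2=O(1/N)$. The piecewise linear functions with $\psi(k/N)=\psi_k$ are therefore bounded in $H^1(0,1)$, and

$$
\frac{N\omega^2\tau^2}{\Gamma}\Big(J-\sum_k a_k^2\Big)=\mathcal E(\psi)+o(1),\qquad \mathcal E(\psi)=\int_0^1\big(\psi'^2+2\Lambda\cos\psi\big).
$$

Along a subsequence, $\theta_N\to\theta$ and these functions converge weakly in $H^1$ and uniformly. Samples of a smooth function that is constant near both ends, with the correct boundary values, are feasible for large $N$ and satisfy $N\sum a_k^2\to0$. By lower semicontinuity and density, the limit $\psi$ minimizes $\mathcal E$ subject to $\psi(0)=\psi(1)=\theta$. Moreover, $\psi(1/2)\in2\pi\mathbb Z$.

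The function $\operatorname{dist}(\psi,4\pi\mathbb Z)$ is also a minimizer, so it solves $\psi''=-\Lambda\sin\psi$. It takes values in $[0,2\pi]$ and touches an endpoint of this interval at $1/2$. Its derivative vanishes there, so it is identically $0$ or $2\pi$. At these constants, the second variation of $\mathcal E$ is $2\int(\xi'^2-\Lambda\xi^2)$, which is indefinite because $\Lambda>\pi^2$. This is a contradiction. $\square$

For small $\varepsilon$, this road has a smooth slope, all of whose derivatives tend to zero with $\varepsilon$. In particular, it satisfies the hypothesis $\tau^2\phi'\ne-1$ of [1, Theorem 1].

## IV. MULTIPLE MINIMA ON PERIODIC ROADS

The road of Section III was tuned to the grid. This section shows that no tuning is needed.

### A. Periodic Driving Profiles

Let $\eta$ be continuous and $L$-periodic. Call a pair $(p,q)$ of positive integers *admissible* if $V=pL/(q\tau)\in(\underline v,\bar v)$, and fix such a pair. For $n\ge1$, define

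$$
X_n=\big\{(s_k)_{k\in\mathbb Z}: s_{k+nq}=s_k+npL,\ \underline v\le v_k\le\bar v\big\},\qquad A_n=\sum_{k=0}^{nq-1}\ell(s_k,v_k,a_k),
$$

where $v_k$ and $a_k$ are determined by (3). The set $X_n$ is convex and finite-dimensional. It is compact modulo translation of all positions by $L$, which leaves $A_n$ unchanged. Let $\mu=\min_{X_1}A_1$.

**Lemma 1.** *There is a constant $C$ such that, for all large $n$ and all $(s,v)\in\mathbb R\times[\underline v,\bar v]$, some element of $X_n$ satisfies $(s_0,v_0)=(s,v)$ and $A_n\le n\mu+C$.*

*Proof.* Take a minimizer $s^*$ of $A_1$ with $|s_0^*-s|\le L$. Then $|s_k^*-s-k\tau V|\le L+q\tau\bar v$ for all $k$. Set $s_0=s$, $s_1=s+\tau v$, $s_{nq}=s+npL$, and $s_k=s_k^*$ for $k_0\le k\le nq-k_0$. Interpolate linearly in the two gaps.

The speeds in the gaps are $V+O(1/k_0)$, so they are feasible for a fixed large $k_0$. At most $2k_0+2$ terms of $A_n$ differ from those of $s^*$, and $\ell$ is bounded on feasible steps. $\square$

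### B. A Consequence of Connected Sublevel Sets

Call a space *acyclic* if, for every prime $n$, it has the Čech cohomology of a point with coefficients in $\mathbb Z/n$. We use two classical theorems, for closed subsets of Euclidean spaces.

- *Vietoris–Begle* [14, Sec. 6.9]. A proper continuous surjection with acyclic fibers induces an isomorphism in this cohomology.
- *Smith* [15, Ch. III, Sec. 7]. If $n$ is prime and $\mathbb Z/n$ acts continuously on an acyclic space, then the fixed point set has the mod $n$ Čech cohomology of a point. In particular, it is connected.

**Lemma 2.** *If no trip is split, then for every $s\in\mathbb R$ some minimizer of $A_1$ has $s_0=s$.*

*Proof.* We first show by induction on $N$ that every nonempty sublevel set of every trip is acyclic. For $N=2$, it is a point. For $N\ge3$, project the set $\{J\le c\}$ onto the coordinate $s_{N-1}$. The image is an interval, because the trip is not split. Fixing $s_{N-1}$ fixes $v_{N-1}$, $a_{N-1}$ and the last term of $J$. Each fiber is thus a nonempty sublevel set of a trip with $N-1$ steps, and the Vietoris–Begle theorem completes the induction.

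Now let $\varepsilon>0$. Choose a large prime $n$ with $n\varepsilon\ge C$, and put

$$\mathcal K=\{x\in X_n: A_n(x)\le n(\mu+\varepsilon)\}.$$

The map $\mathcal K\to\mathbb R\times[\underline v,\bar v]$ given by $(s_0,v_0)$ is proper, and it is surjective by Lemma 1. Its fibers are sublevel sets of the trips from $(s_0,v_0)$ to $(s_0+npL,v_0)$ in $nq$ steps. Hence $\mathcal K$ is acyclic.

The shift $(s_k)\mapsto(s_{k+q}-pL)$ preserves $A_n$ and generates an action of $\mathbb Z/n$ on $\mathcal K$. Its fixed point set is

$$\{x\in X_1: A_1(x)\le\mu+\varepsilon\},$$

which is connected by Smith's theorem. This set is nonempty and invariant under translation by $L$, so $s_0$ takes every real value on it. Letting $\varepsilon\to0$ with $s_0=s$ fixed proves the lemma by compactness. $\square$

### C. Finiteness of the Set of Periodic Minimizers

A *Fourier road* of degree $d\ge1$ is a road with slope

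$$\eta(s)=\sum_{|j|\le d}\hat\eta_je^{ij\omega s},\qquad \omega=2\pi/L,\qquad \hat\eta_{-j}=\overline{\hat\eta_j},\qquad \hat\eta_d\neq0.$$

To treat stretches driven at the speed limits, we use the nonresonance condition

$$
\sum_{j=0}^{l-1}(1+i\epsilon_jc_r)^2\exp\big(2id\omega\tau(\nu_1+\dots+\nu_j)\big)\ne0, \tag{4}
$$

required for all $1\le l\le q$, all $\epsilon_j\in\{-1,1\}$ and all $\nu_j\in\{\underline v,\bar v\}$.

We also need *Ax's theorem* [13]. If $f_1,\dots,f_r\in t\,\mathbb C[[t]]$, $r\ge1$, are linearly independent over $\mathbb Q$, then the field $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**Lemma 3.** *On a Fourier road for which (4) holds, $A_1$ has finitely many minimizers modulo translation by $L$.*

*Proof.* The minimizers with $s_0\in[0,L]$ form a compact semianalytic set. If it is infinite, it contains a nonconstant real analytic arc [16]. After shortening the arc, the same speed limits are active at all its points. We regard the $s_k$ as germs of analytic functions of the arc parameter $t$ at $t=0$.

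Link $k$ to $k+1$ if $v_k\in\{\underline v,\bar v\}$. A *block* is a maximal run of linked indices, or one full period if all indices are linked. Translating a block $B$ together with its periodic copies is feasible in both directions. The corresponding derivative of $A_1$ vanishes, so (2) gives

$$
\sum_{k\in B}\phi_k\phi_k'+\sum_{k\in B}(a_k+\sigma v_k^2)\phi_k'+\sum_{k=0}^{q-1}Q_k\phi_k+Q=0. \tag{5}
$$

Here $\phi_k=\phi(s_k)$, $\phi_k'=\phi'(s_k)$, and $Q_k$ and $Q$ are polynomials in the speeds. All coefficients in (5) belong to the field $F=\mathbb C(s_0,\dots,s_{q-1})$.

Let $r\ge1$ be the dimension over $\mathbb Q$ of the span of the germs $s_k-s_k(0)$. Then $F$ has transcendence degree at most $r$. Apply Ax's theorem to a basis chosen among the germs $i\omega(s_k-s_k(0))$. It follows that one of the germs $z_k=e^{i\omega s_k}$ is transcendental over $F$.

Put $\eta_k=\eta(s_k)$ and $\chi_k=\sqrt{1-\eta_k^2}$, and let $E$ be the field generated over $F$ by all $z_k$ and $\chi_k$. Choose a transcendence basis of $E/F$ among the $z_k$. The absolute value $2^{\deg}$ on rational functions of this basis extends to the finite extension $E$. We obtain a non-Archimedean absolute value $\|\cdot\|$ that equals one on $F\setminus\{0\}$ and satisfies

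$$H:=\max_k\max\{\|z_k\|,\|z_k\|^{-1}\}>1.$$

For every $k$, the values $\|\eta_k\|$, $\|\chi_k\|$ and $\|\phi_k\|$ are at most $H^d$.

Take a block $B$ in which the maximum is attained. The ratios of its $z_k$ are complex constants. Hence, for one choice of sign, $\|z_k^{\pm1}\|=H$ for all $k\in B$. Write $x\simeq y$ if $\|x-y\|<\|y\|$. For $k\in B$,

$$\eta_k\simeq\hat\eta_{\pm d}z_k^{\pm d},\qquad \eta'(s_k)\simeq\pm id\omega\,\eta_k,\qquad \chi_k\simeq i\epsilon_k\eta_k$$

with some $\epsilon_k\in\{-1,1\}$. The last relation follows from $(\chi_k/\eta_k-i)(\chi_k/\eta_k+i)=\eta_k^{-2}$. Since $\phi_k'=g\,\eta'(s_k)(1-c_r\eta_k/\chi_k)$, we obtain $\|\phi_k'\|=H^d$ and

$$\phi_k\phi_k'\simeq\pm id\omega g^2\hat\eta_{\pm d}^2\,(1+i\epsilon_kc_r)^2z_k^{\pm2d}.$$

By (4) or its complex conjugate, these leading terms do not cancel when summed over $B$. The first sum in (5) thus has absolute value $H^{2d}$, while every other term has absolute value at most $H^d$. This contradicts the ultrametric inequality. $\square$

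### D. Main Result

**Theorem 1.** *Fix a vehicle and speed limits as in Section II.*

*(a) For every Fourier road there is a set $\mathcal T\subset(0,\infty)$, without accumulation points in $(0,\infty)$, such that the following holds for every $\tau\notin\mathcal T$.*

- *Some trip of (3) is split, and hence has at least two local minima.*
- *There are $c>0$ and arbitrarily long trips with a KKT point whose cost exceeds the minimum by at least $cN$.*

*(b) For every $\tau>0$, $L>0$ and $r\in\{0,1,\dots,\infty\}$, the roads with a split trip form an open and dense subset of the $L$-periodic $C^r$ slopes.*

*Proof.* (a) Let $\mathcal T$ be the set of step sizes for which no admissible pair satisfies (4). A pair that is admissible at $\tau_0$ remains so near $\tau_0$. For this pair, (4) involves finitely many exponential sums in $\tau$. Each has distinct frequencies and nonzero coefficients, so its zeros are isolated. Thus $\mathcal T$ is finite near $\tau_0$.

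For $\tau\notin\mathcal T$, the conclusions of Lemmas 2 and 3 are incompatible. Hence some trip is split.

Next, we show that $A_1$ has a KKT point that is not a minimizer. Suppose otherwise, and iterate the projected gradient map $\Pi$ of $A_1$ on $X_1$ with a small fixed step $h$. This map is continuous, its fixed points are the KKT points, and

$$A_1(\Pi x)\le A_1(x)-|\Pi x-x|^2/(2h).$$

The increments of every orbit therefore tend to zero. The fixed points are finite in number modulo translation, so every orbit converges to one of them. Each is a strict local minimizer, and by the displayed inequality it has arbitrarily small forward invariant neighborhoods. Its basin of attraction is thus open. The convex set $X_1$ would then be a disjoint union of infinitely many nonempty open sets, which is impossible.

Let $s^\circ$ be a KKT point with $A_1(s^\circ)>\mu$. With its multipliers repeated periodically, it satisfies the stationarity equation at every index. Its first $nq$ steps therefore form a KKT point of the trip defined by their boundary data. The cost of this point is $nA_1(s^\circ)$, while the minimum is at most $n\mu+C$ by Lemma 1.

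(b) Suppose that $\{J\le c\}$ is separated by two disjoint open sets. By compactness, $J>c+2\varepsilon$ outside their union for some $\varepsilon>0$. If $|\tilde J-J|\le\varepsilon$, then the same sets separate $\{\tilde J\le c+\varepsilon\}$. This proves openness.

For density, fix an admissible pair. By simultaneous Diophantine approximation, there are arbitrarily large $d$ for which $e^{2id\omega\tau\underline v}$ and $e^{2id\omega\tau\bar v}$ are both as close to $1$ as desired. Since $\operatorname{Re}(1\pm ic_r)^2=1-c_r^2>0$, every term in (4) then has positive real part. Fourier roads of these degrees are dense, and each has a split trip by Lemmas 2 and 3. $\square$

**Remark 1.** Theorem 1 involves no assumption on the size of the curvature or of the step. It gives no upper bound on the length of the split trip and no lower bound on the barrier or on $c$, which may be very small. The trip depends on $\tau$, so there is no conflict with convergence results for a fixed horizon [7].

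## V. A DISCRETIZATION THAT RETAINS UNIQUENESS

Let $\phi$ be continuously differentiable, use position as the independent variable, and put $w=v^{3/2}$. Then $a^2\,dt=\frac49w'^2\,ds$ and $2a\phi\,dt=2\phi v'\,ds$. After integrating the latter term by parts, (1) becomes

$$
\min\int_{s_o}^{s_f}\Big(\tfrac49w'^2+G(s,v)\Big)ds\qquad\text{subject to}\qquad\int_{s_o}^{s_f}\frac{ds}{v}=T, \tag{6}
$$

with the same speed limits and boundary speeds, where

$$G(s,v)=\sigma^2v^3+b_1v^2+(b_0+2\sigma\phi-2\phi')v+\phi^2/v.$$

On the grid $x_j=s_o+j\Delta$, $j=0,\dots,M$, with $x_M=s_f$, we discretize (6) as

$$
\min I=\frac49\sum_{j=0}^{M-1}\frac{(w_{j+1}-w_j)^2}{\Delta}+\Delta{\sum_j}'G(x_j,v_j)\qquad\text{subject to}\qquad\Delta{\sum_j}'\frac1{v_j}=T, \tag{7}
$$

with $\underline v\le v_j\le\bar v$, $v_0=v_o$ and $v_M=v_f$. The primes on the sums indicate that the end terms are halved.

Let $\kappa>0$ be a bound on $|\phi'|$, and define

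$$\rho=\bar v/\underline v,\qquad \Phi=\sigma\bar v^2+\sup|\phi|,\qquad \gamma=b_0+3b_1\underline v+6\sigma^2\underline v^2+2\sigma\inf\phi .$$

**Theorem 2.** *Suppose that $\max\{v_o,v_f\}\le\frac43\underline v$, that $\gamma>0$, and that*

$$
\kappa\,\rho^{5/2}\Big(7+\frac{4\Phi}{\underline v\sqrt\gamma}\Big)\le\gamma. \tag{8}
$$

*Then, for every distance, travel time and mesh for which (7) is feasible, exactly one speed profile satisfies its KKT conditions, and this profile is the global minimizer. Likewise, whenever (6) is feasible, it has exactly one local minimizer in $H^1$, which is global.*

*Proof.* The constraints of (7) are linear in the variables $r_j=1/v_j$. Hence a global minimizer exists and is a KKT point. We show that every KKT point $v$ is a strict global minimizer.

Let $\lambda\in\mathbb R$ be its multiplier for the travel time, and put

$$\delta_j=\frac{w_{j+1}-w_j}{\Delta},\qquad y_j=\frac{\delta_j-\delta_{j-1}}{\Delta},$$

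$$Z(s,v)=3\sigma^2v^4+2b_1v^3+(b_0+2\sigma\phi)v^2-\phi^2-\lambda .$$

With $Z_j=Z(x_j,v_j)$, the KKT conditions at the interior nodes read

$$
\tfrac43v_j^{5/2}y_j-Z_j+2\phi'(x_j)v_j^2\ \begin{cases}\le0&\text{if }v_j<\bar v,\\ \ge0&\text{if }v_j>\underline v.\end{cases} \tag{9}
$$

We have $\partial Z/\partial w\ge c_1:=\frac43\gamma\underline v^{1/2}$ and $|\partial Z/\partial s|\le K:=2\kappa\Phi$. Define

$$c_2=\tfrac34\bar v^{-5/2},\qquad Y=K\sqrt{2/(c_1c_2)},\qquad y^*=\tfrac34\underline v^{-5/2}(Y+4\kappa\bar v^2),$$

and note that $y^*\ge c_2Y$.

*Step 1: large values of $y$ occur only in boundary layers.* We claim that $y_j>y^*$ and $\delta_j\ge\Delta y^*/2$ imply $y_i>0$ for all $j\le i<M$.

Since $y_j>0$, we have $v_j<\bar v$, and (9) gives $Z_j\ge Y+2\kappa\bar v^2$. Suppose that $\delta_{j+i}\ge(i+1)\Delta c_2Y/2$ for $0\le i<l$, which is true for $l=1$, and that $j+l<M$. Then

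$$Z_{j+l}-Z_j\ge-\Delta\sum_{i<l}(K-c_1\delta_{j+i})\ge-\int_0^\infty\Big(K-\tfrac12c_1c_2Yx\Big)_+dx=-\frac Y2 .$$

Also $v_{j+l}>\underline v$, so (9) yields $y_{j+l}\ge c_2Y/2$. This continues the induction and proves the claim. Symmetrically, $y_j>y^*$ and $\delta_{j-1}\le-\Delta y^*/2$ imply $y_i>0$ for all $0<i\le j$.

*Step 2: a Hardy inequality.* Let $\underline w=\underline v^{3/2}$ and $\hat w=\max\{w_0,w_M\}$. We show that every $z$ with $z_0=z_M=0$ satisfies

$$
\Delta\sum_j(y_j-y^*)_+z_j^2\le(\hat w-\underline w)D,\qquad D=\sum_i\frac{(z_{i+1}-z_i)^2}{\Delta}. \tag{10}
$$

The quotients

$$\frac{(\delta_j)_+-(\delta_{j-1})_+}{\Delta}\qquad\text{and}\qquad\frac{(-\delta_{j-1})_+-(-\delta_j)_+}{\Delta}$$

add up to $y_j$, and both are nonnegative when $y_j\ge0$. Let $y_j^+$ be the first quotient if $y_i\ge0$ for all $i\ge j$, and zero otherwise. Let $y_j^-$ be the second if $y_i\ge0$ for all $i\le j$, and zero otherwise. If $y_j>y^*$, Step 1 shows that any quotient replaced by zero is smaller than $y^*/2$. Hence $(y_j-y^*)_+\le y_j^++y_j^-$.

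Let $j'$ be the first index with $y_{j'}^+>0$, if there is one. Then $\delta_i>0$ for all $i\ge j'$, and summation by parts gives

$$\sum_j(M-j)\Delta^2y_j^+\le w_M-w_{j'}\le\hat w-\underline w.$$

By the Cauchy–Schwarz inequality, $z_j^2\le(M-j)\Delta D^+$ for $j\ge j'$, where $D^+$ is the part of $D$ over indices with $\delta_i>0$. Thus $\Delta\sum y_j^+z_j^2\le(\hat w-\underline w)D^+$. The same bound holds for $y^-$, using the indices with $\delta_i<0$. Adding the two bounds proves (10).

*Step 3: global comparison.* Let $\tilde v$ be feasible and put $z=\tilde w-w$. Let $R_j\ge0$ and $B_j$ be the first-order Taylor remainders, from $r_j$ to $\tilde r_j$, of $r\mapsto r^{-3/2}$ and $r\mapsto G(x_j,1/r)$, respectively. The KKT conditions give $\nabla_rI\cdot(\tilde r-r)\ge0$, and therefore

$$
I(\tilde v)-I(v)\ge\tfrac49D+\Delta\sum_j\big(B_j-\tfrac89y_jR_j\big). \tag{11}
$$

The second derivative of $G(x_j,1/r)-\frac89y^*r^{-3/2}$ with respect to $r$ is at least $r^{-3}$ times

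$$2\gamma-4\kappa-\tfrac{10}3y^*\bar v^{1/2}=2\gamma-4\kappa-10\kappa\rho^{5/2}-\frac{5\sqrt2\,\kappa\rho^{7/4}\Phi}{\underline v\sqrt\gamma}.$$

This is nonnegative by (8), so $B_j\ge\frac89y^*R_j$.

Next, $R_j=w_jf(\tilde w_j/w_j)$ with $f(x)=x-1+\frac32(x^{-2/3}-1)$. Comparing second derivatives on each side of $x=1$ gives $f(x)\le\frac56(x-1)^2/\min\{1,x\}$. Hence $R_j\le5z_j^2/(6\underline w)$. Combining these bounds with (10), (11) and $\hat w/\underline w\le(4/3)^{3/2}<1.54$, we obtain

$$I(\tilde v)-I(v)\ge\frac49\Big(1-\frac53\,\frac{\hat w-\underline w}{\underline w}\Big)D\ge\frac2{45}D .$$

The right-hand side is positive unless $\tilde v=v$.

*Step 4: the continuous problem.* A global minimizer of (6) exists by the direct method. If the mean speed equals $\underline v$ or $\bar v$, there is only one feasible profile. Otherwise, $T$ is interior to the range of the linear functional $\int r\,ds$ on the convex set defined by the other constraints, so every local minimizer has a multiplier $\lambda$.

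Such a minimizer solves an obstacle problem with constant obstacles and bounded right-hand side. Hence $w\in W^{2,\infty}$ [17, Ch. IV], and (9) holds almost everywhere with $y=w''$. At almost every point where $w''>y^*$, we have $w'\ne0$. Starting there and moving in the direction in which $w$ increases, the integral estimate of Step 1 shows that $Z$ drops by at most $Y/2$. Consequently, $w''\ge c_2Y/2$ up to that end of the road. Steps 2 and 3 now apply with integrals in place of sums, where $y^+$ and $y^-$ are the restrictions of $w''$ to the increasing and decreasing boundary layers. $\square$

**Remark 2.** Theorem 2 allows either sign of $\lambda$, so it includes trips on which arriving earlier would save energy. Under its hypotheses, any solver that converges to a KKT point of (7) has found the global optimum of (7).

**Remark 3.** If $\bar v\le\frac43\underline v$, Theorem 2 applies to all trips on any Fourier road after its slope has been scaled down sufficiently. On such a road, neither the continuous problem nor (7) ever has a second local minimum, whereas (3) has one on some trip for every $\tau\notin\mathcal T$.

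## VI. NUMERICAL EXAMPLES

We evaluate the above conditions for the heavy-duty vehicle of [1, Table II]. Its parameters give $\sigma\approx1.96\times10^{-4}$, $b_0\approx4.3\times10^{-6}$ and $b_1\approx4.65\times10^{-5}$ in SI units, with $c_r=0.1$. The speed limits are $60$ and $80$ km/h, so $\rho=4/3$.

### A. A Weak Undulation

For $\tau=5$ s and $V=70$ km/h, the wavelength in Proposition 1 is $97$ m, with $\Gamma\approx3.2\times10^{-3}$ and $u_0\approx1.06$. For the $21$ km trip of [1], where $N=216$, the threshold $\Lambda=\pi^2$ corresponds to $\varepsilon\approx6\times10^{-6}$ m/s². This is an elevation amplitude of about $0.01$ mm. Since Proposition 1 is asymptotic, this figure indicates the scale and is not a certified bound for $N=216$.

### B. A Hilly Road

The test road of [1] has a sinusoidal elevation with period $14$ km and amplitude $225$ m. Its periodic continuation is a Fourier road of degree one, so Theorem 1(a) applies to it. We do not determine whether the particular step $\tau=5$ s gives a split trip, and condition (8) fails at this amplitude.

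With an amplitude of $45$ m, we have $\kappa\approx8.9\times10^{-5}$, $\Phi\approx1.28$ and $\gamma\approx2.70\times10^{-3}$. The left-hand side of (8) is about $2.36\times10^{-3}$, so both theorems apply to this road.

## VII. CONCLUSIONS

No smallness or smoothness condition on the road makes the forward Euler eco-driving problem free of multiple minima on all trips. For every step size, a generic periodic road has a trip with several local minima, and for all step sizes outside a discrete set, so does each Fourier road. A curvature condition does guarantee uniqueness for the continuous problem and for a grid in position, under the stated restrictions on grade and boundary speeds. It remains open to bound the length of the shortest split trip, and to decide whether every nonconstant periodic road has one.
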